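# Bad Seeds Survive: The Accuracy of Streaming $k$-Means with Lazy Reclustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The OnlineCC algorithm of Zhang, Tangwongsan and Tirthapura updates its centers sequentially. It reruns $k$-means++ on a summary of the stream only when the estimated cost has grown by a factor $\alpha$. It was claimed to be an expected $O(\log k)$-approximation for every fixed $\alpha>1$. We show that this is false, because the rule keeps bad runs longer than good ones, and we find a threshold at $\alpha=3/2$. For streams fixed in advance, plain $k$-means++ seeding and lossless summaries, the worst-case expected ratio is $\Theta(\log^2k)$ for $1<\alpha<3/2$ and $\Theta(\log k)$ for $\alpha>3/2$. If the summaries are arbitrary $\varepsilon$-coresets with small fixed $\varepsilon$, the ratio is unbounded in the stream length for $\alpha<3/2$, and is $\Theta(\log k)$ for $\alpha>2$. Without the sequential updates it is $\Omega(k\log k)$ for every fixed $\alpha>1$.

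## 1 Introduction

Clustering a stream from scratch at every query is expensive. A natural remedy is to keep the current centers until their cost has grown by a factor $\alpha$, and only then recluster. OnlineCC [1] follows this rule. It moves its centers by MacQueen's sequential updates [2] and occasionally *falls back* to $k$-means++ [3] on a cached coreset.

Each fallback is an $O(\log k)$-approximation in expectation, and the estimated cost of an answer is within a factor $\alpha$ of the cost at the latest fallback. Section 4.3 of [1] concludes that every answer is an expected $O(\log k)$-approximation.

However, which fallback is the latest depends on how the fallbacks turned out. A bad run sets a high threshold, so it may remain in use long after a good run would have been replaced. We ask how much accuracy this costs.

### 1.1 Our Contributions

We determine the ratio of OnlineCC with lossless summaries for every fixed $\alpha\ne3/2$. Table 1 summarizes the results.

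| Variant | $1<\alpha<3/2$ | $3/2<\alpha\le2$ | $\alpha>2$ |
|---|---|---|---|
| OnlineCC, lossless summaries | $\Theta(\log^2k)$ | $\Theta(\log k)$ | $\Theta(\log k)$ |
| OnlineCC, worst-case $\varepsilon$-coresets | $\Omega(\log k\log n)$ | not determined | $\Theta(\log k)$ |
| No sequential updates, lossless summaries | $\Omega(k\log k)$ | $\Omega(k\log k)$ | $\Omega(k\log k)$ |

*Table 1: Worst-case expected approximation ratios for streams of $n$ points. The stream and queries are fixed in advance, $\alpha$ is constant, and $\varepsilon$ is a sufficiently small constant. The bound involving $n$ assumes $k\ge9$ and $n$ large in terms of $k$.*

Thus a stricter threshold can give asymptotically worse answers. The default in [1], $\alpha=1.2$, lies on the bad side. Our lower bounds (Theorem 1) hold on the real line with probability $0.99$.

Our upper bounds (Theorem 2) hold in every dimension and are independent of the stream length. The last row of the table shows that they must use the sequential updates. They also use a property of $k$-means++ that may be useful elsewhere: when near-optimal runs are rare, very bad runs are rarer still.

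We study the algorithm as specified and analyzed in [1]. The experiments there add restarts and Lloyd iterations, which our theorems do not cover. The constants in our upper bounds are large and depend on $\alpha$.

### 1.2 Related Work

Arthur and Vassilvitskii [3] proved that one run of $k$-means++ has expected ratio $\Theta(\log k)$. The harmonic sum in our Lemma 2 is the mechanism of their lower bound. Makarychev, Reddy and Shan [4] sharpened the analysis, studied extra centers, and described $k$-means++ as an exponential race. We use their race and their bound for a single cluster.

A different selection effect occurs in greedy $k$-means++, where choosing among sampled candidates can worsen the ratio [5], [6]. Here every run is unmodified, and the bias comes only from how long it is kept.

Consistent clustering [7], [8] designs algorithms that rarely change centers. Recent streaming coresets improve on the space and update time of [1]; see [9]. These works use other mechanisms. We know of no earlier correction or tight analysis of OnlineCC's accuracy.

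**Roadmap:** Section 2 gives notation and Section 3 specifies the algorithm. Section 4 proves the lower bounds. Section 5 compares good and bad runs of $k$-means++, and Section 6 derives the upper bounds.

## 2 Preliminaries and Notation

Points lie in $\mathbb R^d$ and have positive integer weights $w(x)$. Stream points have weight one. Let $D(x,C)$ be the distance from $x$ to the set $C$, and put
$$\phi_C(P)=\sum_{x\in P}w(x)D(x,C)^2,\qquad \mathrm{opt}_j(P)=\min_{|C|\le j}\phi_C(P).$$
A weighted set $S$ is a *$(k,\varepsilon)$-coreset* of $P$ if $|\phi_C(S)-\phi_C(P)|\le\varepsilon\phi_C(P)$ whenever $|C|\le k$. We assume $k\ge2$ and write $\ell=\ln(2k)$ and $x_+=\max(x,0)$.

**Streams:** The stream $p_1,\dots,p_n$ and the query times are fixed in advance, and $n$ is a query time. Let $P_t$ consist of the first $t$ points. The *ratio* is $\phi_C(P_n)/\mathrm{opt}_k(P_n)$, where $C$ is the answer at time $n$.

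**$k$-means++:** The first center, or *seed*, is drawn in proportion to $w(x)$. Each later seed is drawn in proportion to $w(x)D(x,C)^2$, until there are $k$ seeds or the cost is zero.

**Fact 1** ([3, Theorem 3.1]). *The expected cost of $k$-means++ on $S$ is at most $8(\ln k+2)\,\mathrm{opt}_k(S)$.*

**Fact 2** ([4, Lemma 4.1]; [3] for the first seed). *Fix any current centers and any $A\subseteq S$. Given that the next seed lies in $A$, the expected cost of $A$ afterwards is at most $5\,\mathrm{opt}_1(A)$.*

The triangle inequality in $\ell_2$ gives the following.

**Observation 1.** *Assign each point of $P$ to a nearest center of $O=\{o_j\}$, and let $n_j$ be the weight assigned to $o_j$. For every center set $Z$,*
$$\Big|\sqrt{\phi_Z(P)}-\Big(\sum_j n_jD(o_j,Z)^2\Big)^{1/2}\Big|\le\sqrt{\phi_O(P)}.$$

We also use Hardy's inequality: $\sum_i\big((\rho_1+\dots+\rho_i)/i\big)^2\le4\sum_i\rho_i^2$ for nonnegative $\rho_i$.

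## 3 OnlineCC and Its Fallback Rule

The parameters satisfy $0\le\varepsilon\le1/2$ and $\alpha>1/(1-\varepsilon)$.

> **Algorithm 1: OnlineCC [1]**
>
> **Fallback.** Obtain a $(k,\varepsilon)$-coreset $S$ of the points so far, and let $C$ be the output of $k$-means++ on $S$. Give each $c\in C$ the weight $w_c$ of its cluster in $S$. Set $\phi_{prev}=\phi_C(S)$ and $\phi_{now}=\phi_{prev}/(1-\varepsilon)$.
>
> **Update($p$).** Let $c$ be the center nearest to $p$. Add the *charge* $\|p-c\|^2$ to $\phi_{now}$. Move $c$ to $(w_cc+p)/(w_c+1)$ and increment $w_c$.
>
> **Query.** If $\phi_{now}>\alpha\phi_{prev}$, perform a fallback. Return $C$.

We treat initialization as a fallback after the first $O(k)$ points. The pseudocode in [1] leaves the center weights implicit, and we use the usual cluster weights.

The summary $S$ may depend on the past, but is fixed before the seeds are drawn. It is *lossless* if it is the current prefix, possibly with duplicates merged. The *frozen* variant computes charges in the same way but never moves a center between fallbacks.

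**Lemma 1.** *Suppose a center starts at $c^0$ with weight $w^0$, absorbs points $A$, and is now at $c$. Then $w^0\|c-c^0\|^2+\sum_{p\in A}\|p-c\|^2$ is at most the total charge of $A$. Consequently, every answer of OnlineCC costs at most $4\alpha\phi_{prev}$.*

*Proof.* The expression is the sum of squared deviations from the mean of $A$ together with $w^0$ copies of $c^0$. Absorbing a point at current weight $w$ raises it by $w/(w+1)$ times the charge.

Let $I$ be the total charge since the fallback, and let $J=\sum w^0\|c-c^0\|^2$. The current centers cost at most $2\phi_{prev}+2J$ on $S$, hence at most $4\phi_{prev}+4J$ on the old points. They cost at most $I-J$ on the new points. The total is at most $4\phi_{now}$, and $\phi_{now}\le\alpha\phi_{prev}$ after a query. ∎

## 4 Streams on Which Bad Seeds Survive

**Theorem 1.** *Fix $\alpha$ and $\varepsilon$. In each case below there are a stream on the real line and query times for which the bound holds with probability at least $0.99$.*

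*(a) With lossless summaries and large $k$, the ratio is $\Omega(\log k)$. If $\alpha<3/2$, it is $\Omega(\log^2k)$. The latter stream has $O(k^{4/3})$ points at no more than $2k$ locations, and works for any queries at most $k$ points apart.*

*(b) If $\alpha<3/2$, $\varepsilon>0$ and $k\ge9$, then for arbitrarily large $n$ there are valid $(k,\varepsilon)$-coresets for which the ratio is $\Omega(\log k\log n)$.*

*(c) With lossless summaries and large $k$, the frozen variant has ratio $\Omega(k\log k)$.*

Part (a) needs no extra memory, since a lossless summary of its stream has at most $2k$ weighted points.

**A Common Frame:** Let $m=\lfloor(k-3)/3\rfloor$ and $\eta=\alpha-1/(1-\varepsilon)$. The points form $k-m$ groups:

- $m$ *pairs*, each consisting of two points at squared distance $\theta$;
- at most $m+1$ *active* groups, described below;
- single locations, of which there are at least two.

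Place the groups at $\Gamma,2\Gamma,\dots$, except for one single location at $\Gamma^2$. Round 0 begins with enough copies of another single location to complete initialization. It then introduces all groups, ending with $\Gamma^2$. Later rounds add points only to active groups.

We choose $\Gamma$ last and make it large. The point $\Gamma^2$ then forces a fallback at the next query. From then on, as $\Gamma\to\infty$, the law of the first $k-m$ seeds of a fallback tends to that of one seed per group, drawn independently in proportion to weight. We use this limiting law, at a total error probability below $0.001$. In particular, a new point moves only a center in its own group.

Call a fallback *faulty* if some pair receives only one seed. Then $\phi_{prev}\ge\theta$, and all answers cost at least $\theta$ until the next fallback. There is no next fallback if the remaining charges total at most $\eta\theta$. A fallback that is not faulty leaves exactly one seed in each active group.

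**Lemma 2.** *Let $H\le\theta$. If the active groups cost at least $H$ after the first $k-m$ seeds, the fallback is faulty except with probability at most $\exp(-H\ln m/(2\theta))$.*

*Proof.* To avoid a fault, all $m$ remaining seeds must go to pairs. This has probability at most $\prod_{u=1}^m u\theta/(u\theta+H)\le\exp(-\sum_{u=1}^m H/(2u\theta))$. ∎

Suppose a center has weight $W$ and lies at distance $d$ from $z$. If it absorbs copies of $z$, the charge at weight $u$ is $W^2d^2/u^2$. Hence, for an integer $\Lambda\ge2$,
$$\text{the charges until weight }\Lambda W\text{ total at least }(1-1/\Lambda)Wd^2,\quad\text{and all charges total at most }(W+1)d^2.\tag{1}$$

*Proof of Theorem 1.* Throughout, $c>0$ is a sufficiently small constant.

(a) Use $m$ active groups, each starting with two points $z-1$ and $z+1$. Then $\mathrm{opt}_k\le2m$, and Lemma 2 applies with $H=2m$. Stopping after round 0, with $\theta=cm\ln m$, gives the bound $\Omega(\log k)$.

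For $\alpha<3/2$, choose an integer $\Lambda\ge3$ and $\kappa\in(0,1)$ such that
$$(1-1/\Lambda)\frac{1-\kappa}{2-\kappa}>\alpha-1.$$
Round $i$ adds copies of each group's midpoint $z$ until the group has weight $2\Lambda^i$. There are $r=\Theta(\log k)$ rounds, with final weight at most $m^{1/3}$. Throughout, $\mathrm{opt}_k\le2m$ and we may take $H=2m$. Each of these rounds has at least $k$ points, so it contains a query. Set $\theta=cm\ln^2k$.

At a fallback, a group of weight $W$ gets its first seed at $z\pm1$ with probability $2/W$. Let $X$ be the total weight of these groups. It has mean $2m$ and is a sum of $m$ independent terms in $[0,m^{1/3}]$. By Hoeffding's inequality, with probability $1-o(1)$ every fallback has $|X-2m|\le2\kappa m$. Assume this.

If a fallback in round $i$ is not faulty, then $\phi_{prev}=2m+X$. By (1), the charges reach $(1-1/\Lambda)X>(\alpha-1)\phi_{prev}$ by the end of round $i+1$. So another fallback occurs by round $i+2$. After a faulty fallback, (1) bounds all remaining charges by $2X\le8m\le\eta\theta$, so that fallback is the last.

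The final answer therefore costs at least $\theta$ unless $\lfloor r/2\rfloor$ successive fallbacks avoid a fault. By Lemma 2, this has probability at most $\exp(-\lfloor r/2\rfloor m\ln m/\theta)<0.005$.

(b) Use one active group of the same kind, any large number $r$ of rounds, and a query at the end of each round. Then $r=\Theta(\log n)$ and $\mathrm{opt}_k\le2$. Set $\theta=cr\ln m$. When the group has weight $W$, the summary replaces it by the two points $z\pm\sqrt{2/W}$, each of weight $W/2$. This preserves its weight, mean and variance.

We check that this is a coreset. Apply Observation 1 with $O$ consisting of $z$ and the $k-1$ locations outside the active group. For any center set, the square roots of its costs on the prefix and on the summary differ by at most $2\sqrt2$. This suffices if the true cost is at least $100/\varepsilon^2$. Otherwise each of the $k$ points of $O$ has a center within $10/\varepsilon+2$. For large $\theta$ these centers are distinct. One center then serves the whole active group, so the two costs are equal.

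Lemma 2 applies with $H=4$. A fallback that is not faulty has $\phi_{prev}=4$. The next round charges at least $2(1-1/\Lambda)>4(\alpha-1)$ and forces another fallback. After a faulty fallback, the remaining charges total at most $3\le\eta\theta$. A fault occurs except with probability $e^{-2/c}$.

(c) Use $m$ active groups that start as single points $z_i$, and one more consisting of two points at distance 1. Round $i\le m$ adds $m^3$ copies of $z_i+\sqrt{2\alpha/m^3}$. Query at the end of each round, and set $\theta=cm\ln m$. We have $\mathrm{opt}_k\le2$.

With probability $1-o(1)$, at every fallback each enlarged group gets its first seed at its heavy location. A fallback that is not faulty then has $\phi_{prev}\le2$. The next round charges $2\alpha$ and forces another fallback. After a faulty fallback, the remaining charges total at most $2\alpha m\le\eta\theta$. By Lemma 2 with $H=1$, a fault occurs except with probability $e^{-1/(2c)}+o(1)$. ∎

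## 5 Good and Bad Runs of $k$-means++

This section concerns one run, with output $C$, on a weighted set $S$ with $\mathrm{opt}_k(S)>0$.

Fix distinct reference centers $O=\{o_1,\dots,o_{k-s}\}$, where $0\le s<k$ and $\phi_O(S)\le2$. Write $\rho(x)=D(x,O)$. Partition space into the Voronoi *cells* of $O$, breaking ties by index. Let $S_j$ be the part of $S$ in cell $j$, and let $m_j$ be its weight.

Let $\sigma_j$ be the distance from $o_j$ to the nearest other reference center, or $\infty$ if there is none. A point outside cell $j$ is at distance at least $\sigma_j/2$ from $o_j$. Define
$$v_j=m_j\sigma_j^2,\qquad h=\min\Big\{i\in\mathbb Z:\ i\ge\max(1,s),\ \sum_je^{-iv_j}\le i\Big\}.$$
We show that good runs have probability $e^{-O(h)}$, while bad runs can be made rarer than any fixed exponential in $h$.

### 5.1 The Race

As in [4], draw the first seed at time zero, and then let each $x$ become a seed at rate $w(x)D(x,C)^2$, where $C$ is the current set of seeds. The first $k$ seeds have the $k$-means++ distribution. Let $\tau^*$ be the time of the $k$-th seed. We let the race continue afterwards.

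Given any partition of $S$, we can simulate the race as follows. Each part holds a *clock*, an exponential variable of mean one. When the integral of the part's cost since that clock was drawn reaches the clock's value, the part draws a seed and a new clock.

**Lemma 3.** *For any partition $\{A_i\}$ of $S$, the race can be coupled with independent Poisson processes $\Pi_i$ of rates $5\,\mathrm{opt}_1(A_i)$ so that, at every time $\tau$, part $A_i$ has at most $1+\Pi_i(\tau)$ seeds.*

*Proof.* When $A_i$ receives a seed, let $H$ be its new cost and $\xi$ its new clock. Costs only decrease, so its next seed comes at least $\xi/H$ later. Condition on all earlier draws, including the choice of the part. Jensen's inequality and Fact 2 give
$$\Pr[\xi/H\le y]=\mathbb E[1-e^{-yH}]\le1-e^{-5y\,\mathrm{opt}_1(A_i)}.$$
We can therefore couple $\xi/H$ with a variable no larger than it whose conditional law is exactly exponential with this rate. These variables, padded with fresh ones, form independent i.i.d. sequences, one per part. Use them as the interarrival times of the $\Pi_i$. ∎

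A seed is a *miss* if its cell already has a seed. By Lemma 3, the number of misses is bounded by a Poisson process $\Pi$ of rate at most 10. Let $H_j$ be the cost of $S_j$ just after its first seed, or zero if it has none.

### 5.2 Bad Runs

**Lemma 4.** *For every $B\ge1$ there is a constant $C_B$ such that $\mathbb E(\phi_C(S)-C_B\ell)_+\le C_B\,\ell\,e^{-Bh}$.*

*Proof.* Fact 1 handles $h<2000$, so assume $h\ge2000$. Fix an integer $\lambda\ge3$ and put $\tau=h/(3200\lambda)$.

*Step 1: the race rarely ends early.* We claim that
$$\Pr[\tau^*\le\tau]\le2\lambda^{-h/320}.\tag{2}$$
If $\tau^*\le\tau$, the number of misses at time $\tau$ is at least $s$ plus the number of cells without seeds. Also,
$$\Pr[\Pi(\tau)\ge h/160]\le\lambda^{-h/160}e^{10\tau\lambda}\le\lambda^{-h/320}.$$
This proves (2) when $h=s$. Otherwise the minimality of $h$ gives $\sum_jq_j\ge h/2$, where $q_j=e^{-hv_j/2}$. We show that many cells remain without seeds.

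Give each reference center a nearest neighbor, and color the centers red or blue at random. Call a red center with a blue nearest neighbor a *leaf*. For some coloring, the leaves have total $q$-weight at least $h/8$.

List the leaves of each blue center by increasing $v_j$. Match the first with the blue center, the second with the third, the fourth with the fifth, and so on. Label each matched pair by its odd-numbered leaf $j$. The labels have total $q$-weight at least $h/16$.

Let $A$ be the union of the two matched parts of $S$. For two leaves, send the points of the one farther from the blue center to the other leaf. For the first pair, send the leaf's points to the blue center. Either way,
$$\mathrm{opt}_1(A)\le2\phi_O(A)+8v_j.$$

Apply Lemma 3 with the matched parts merged. The process of $A$ is still zero at time $\tau$ with probability $\pi_A=e^{-5\tau\,\mathrm{opt}_1(A)}$. In that case one of its two cells has no seed. Since $\pi_A^\lambda\ge q_j-h\phi_O(A)/320$, we have $\sum_A\pi_A^\lambda\ge h/20$.

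Let $N$ count the matched pairs whose process is zero. Using $-\ln(1-x)\ge x^\lambda\ln\lambda$ and $(1-1/\lambda)^\lambda\ge1/4$,
$$\mathbb E\lambda^{-N}=\prod_A\big(1-(1-1/\lambda)\pi_A\big)\le\lambda^{-h/80}.$$
Hence $\Pr[N\le h/160]\le\lambda^{-h/160}$, which proves (2).

*Step 2: a late finish is cheap.* Simulate the race with the cells as parts. At most $2k$ clocks $\xi$ are drawn by time $\tau^*$. Put $Y=\sum(\xi-\ell)_+$ over these clocks. Then $\mathbb Ee^{Y/2}\le(1+e^{-\ell})^{2k}\le e$.

A cell with $r$ seeds has drawn at most $r+1$ clocks, and their sum is at least $\tau^*$ times its final cost. There are no more seedless cells than misses, and $r+1\le3(r-1)$ for $r\ge2$. Therefore
$$\phi_C(S)\le\frac{4\ell\,\Pi(\tau^*)+Y}{\tau^*}+\sum_j\min\Big(H_j,\frac{2\ell}{\tau^*}\Big).\tag{3}$$

Let $y=(h/320)\ln\lambda$ and $\kappa=2\ell/\tau$. Each of the following fails with probability at most $e^{-y}$:

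- $Y\le2y+2$, by Markov's inequality.
- $\Pi(u)\le20u+y$ for all $u$, by the maximal inequality for the supermartingale $e^{\Pi(u)-20u}$.
- $\sum_j\min(H_j,\kappa)\le20+\kappa y$. Indeed, by Fact 2, the conditional mean of $e^{\min(H_j,\kappa)/\kappa}$ is at most $e^{10\,\mathrm{opt}_1(S_j)/\kappa}$ when $H_j$ is revealed.

If all three hold and $\tau^*>\tau$, then (3) and $y/\tau=10\lambda\ln\lambda$ give $\phi_C(S)\le C_0\ell\lambda^2$ for an absolute constant $C_0$. Thus
$$\Pr[\phi_C(S)>C_0\ell\lambda^2]\le5\lambda^{-h/320}\le5\lambda^{-3-h/640}.$$
Summing over $\lambda\ge\lambda_0$ gives $\mathbb E(\phi_C(S)-C_0\ell\lambda_0^2)_+=O(\ell\lambda_0^{-h/640})$. Take $\lambda_0=\lceil e^{640B}\rceil$. ∎

### 5.3 Good Runs

**Lemma 5.** *Let $0<\delta\le1/2$ and $K=200/\delta$, and let $\gamma>0$ be sufficiently small. Let $F$ be a set of cells with $v_j\ge K/\gamma^2$. Choose radii $R_j\le\gamma\sigma_j$, and put $T_j=\sum_{x\in S_j}w(x)\min(\rho(x),R_j)^2$. With probability at least $(\delta/12)e^{-32Kh}$,*
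$$\phi_C(S)\le K\quad\text{and}\quad\sum_{j\in F}m_j\min(D(o_j,C),R_j)^2\le\sum_{j\in F}T_j+\delta+O(\gamma).\tag{4}$$

*Proof.* First consider a modified race in which a cell stops drawing seeds once it has one. Run it until time $\tau=32h$. Fact 2 gives $\mathbb E\sum_jH_j\le10$.

Suppose cell $j$ still has no seed, and let $z$ be its cost and $\xi_j$ its clock. Then $z\le\xi_j/\tau$ and $\sqrt z\ge\sqrt{v_j}/2-\sqrt{\phi_O(S_j)}$. So either $z\le\phi_O(S_j)$, or $z\ge v_j/16$ and $\xi_j\ge2hv_j$. Now
$$\mathbb E[\xi_j;\ \xi_j\ge2hv_j]=(1+2hv_j)e^{-2hv_j}\le2e^{-hv_j}.$$
Hence the seedless cells have expected total cost at most $2+1/16$. Let $V$ be their cost plus $\sum_jH_j$. Then $\Pr[V>K]\le13/K\le\delta/12$. If $V\le K$, every cell of $F$ has a seed.

When cell $j\in F$ draws its seed, the earlier seeds are at some distance $D\ge\sigma_j/2$ from $o_j$. It draws $x$ with probability at most
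$$\frac{w(x)(D+\rho(x))^2}{(\sqrt{m_j}D-\sqrt2)^2}\le(1+O(\gamma))\frac{w(x)}{m_j}\Big(1+\frac{\rho(x)}D\Big)^2.$$
If there are no earlier seeds, the probability is $w(x)/m_j$. Moreover, $(1+\rho/D)\min(\rho,R_j)\le\min(\rho,R_j)+2\gamma\rho$.

Let $G$ be the sum of $m_j\min(\rho(x),R_j)^2$ over the seeds $x$ drawn in cells $j\in F$. These bounds give $\mathbb EG\le\sum_FT_j+O(\gamma)\le5$. By Markov's inequality, $G\le\mathbb EG+\delta$ with probability at least $\delta/6$. With probability at least $\delta/12$, this and $V\le K$ both hold.

On paths without a miss, the true race has density
$$\exp\Big(-\int_0^\tau(\text{cost of the seeded cells at time }u)\,du\Big)$$
with respect to the modified race. This is at least $e^{-32Kh}$ when $V\le K$. Such a path has at most $k$ seeds, so they all belong to $C$. Further seeds only decrease the left sides in (4). ∎

## 6 The Accuracy of OnlineCC

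**Theorem 2.** *For every $\alpha>1$ there is $\varepsilon_0>0$ with the following property. For $\varepsilon\le\varepsilon_0$, and any stream and query times fixed in advance, the expected cost of the answer at time $n$ is at most $\mathrm{opt}_k(P_n)$ times*

*(a) $O(\log^2k)$, if the summaries are lossless;*

*(b) $O(\log k)$, if the summaries are lossless and $\alpha>3/2$;*

*(c) $O(\log k)$, for arbitrary $(k,\varepsilon)$-coresets, if $\alpha>2$.*

*The constants depend only on $\alpha$.*

We divide the stream into epochs and show that a good run survives to the end of its epoch. An epoch then has at most one good run, and Section 5 lets us charge its bad runs to that one.

In case (a) we may assume $\alpha\le3/2$. In the three cases respectively, set
$$\delta=(\alpha-1)/5,\qquad\delta=\min(\alpha-3/2,\,1/2),\qquad\delta=\min(\alpha-2,\,1)/2.$$
Let $K=200/\delta$. Choose $\gamma$ sufficiently small in terms of $K$, and put $L=81K/\gamma^2$ and $\varepsilon_0=\gamma$. Below, constants in $O(\cdot)$ depend only on $K$. Those in $O_\gamma(\cdot)$ may also depend on $\gamma$.

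### 6.1 Dividing the Stream

All divisions in this subsection depend only on the stream.

**Phases:** While $\mathrm{opt}_k(P_t)=0$, every fallback has cost zero. Divide the remaining times into *phases* by rounding $\mathrm{opt}_k(P_t)$ to powers of $1+\gamma$. Fix a phase, and rescale so that $1<\mathrm{opt}_k(P_t)\le1+\gamma$ in it.

**Periods:** Let $\beta_s=1+2\gamma-\gamma/(s+1)$. Let $s(t)$ be the largest $s\in\{0,\dots,k-1\}$ with $\mathrm{opt}_{k-s}(P_t)\le\beta_s$. This is nonincreasing in $t$. A *period* is a maximal interval of the phase on which it is constant.

In a period, let $O$ be an optimal set of $k-s$ centers for the period's last prefix. Use the cells, $\rho$ and $\sigma_j$ of Section 5. Let $n_j(t)$ count the points of $P_t$ in cell $j$, and put $u_j(t)=n_j(t)\sigma_j^2$. If $k-s\ge2$, deleting $o_j$ raises the cost above $\beta_{s+1}$. Observation 1 therefore gives
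$$\sqrt{u_j(t)}\ge\sqrt{\beta_{s+1}}-\sqrt{\beta_s}\ge\frac{\gamma}{3(s+2)^2}.\tag{5}$$

**Stages:** Cell $j$ is *settled* if $u_j(t)\ge L$. A *stage* is a maximal interval of a period on which the number $U$ of unsettled cells is constant. Put $M=s+U+1$. A phase has at most $M$ stages with a given value of $M$.

**Epochs:** We cut stages into *epochs*. For a time $a$ in an epoch ending at time $b$, write $P=P_a$ and $n_j=n_j(a)$. Let $A_j$ be the part of $P$ in cell $j$, and define
$$F=\{\text{settled }j:\ n_j(b)\ge(1+\gamma)n_j\},\qquad R_j=9\sqrt{K/n_j},\qquad\mu_j=\frac1{\sqrt{n_j}}\sum_{p\in A_j}\rho(p).$$
Every settled cell has $R_j\le\gamma\sigma_j$.

**Lemma 6.** *A stage can be cut into $O_\gamma(M^2)$ epochs, or $O_\gamma(M^2\ell)$ in case (a), so that the following hold for every time $a$:*

*(E1) $\sum_{a<t\le b}\rho(p_t)^2\le\gamma$;*

*(E2) $\sum_{j\text{ unsettled}}(n_j(b)/n_j-1)\le\gamma$;*

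*(E3) $\sum_{j\in F}\mu_j^2\le4\gamma^2/M$;*

*(E4) in case (a), $\sum_{j\in F}\sum_{p\in A_j}\min(\rho(p),R_j)^2\le2\gamma$.*

*Proof.* Let $\rho_{j,1},\rho_{j,2},\dots$ be the values of $\rho$ in cell $j$, in order of arrival. Put $\psi(\rho,i)=\min(\rho^2,81K/i)$ if $\rho^2\ge\gamma/(ki)$, and $\psi(\rho,i)=0$ otherwise. Consider four nondecreasing functions of $t$:
$$\phi_O(P_t),\qquad\sum_{j\text{ unsettled}}\ln n_j(t),$$
$$M\sum_j\sum_{i\le n_j(t)}\Big(\frac1i\sum_{i'\le i}\rho_{j,i'}\Big)^2,\qquad\sum_j\sum_{i\le n_j(t)}\frac1i\sum_{i'\le i}\psi(\rho_{j,i'},i).$$
The fourth is used only in case (a).

Over the stage, the first grows by at most 2, and the second by $O_\gamma(M^2)$, by (5). The third grows by at most $8M$, by Hardy's inequality. The fourth grows by $O_\gamma(\ell)$, because
$$\sum_{i\ge1}\psi(\rho,i)/i\le\rho^2\big(3+\ln(81Kk/\gamma)\big).$$

An epoch is a maximal interval on which the sum of the functions, rounded down to a multiple of $\gamma^3$, is constant. This gives the stated number of epochs. Each function grows by at most $\gamma^3$ between $a$ and $b$, which implies (E1) and (E2).

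For $j\in F$, at least $\gamma n_j$ new indices $i$ lie in $(n_j,2n_j]$. They add at least $M\gamma\mu_j^2/4$ to the third function, proving (E3). They add at least $(\gamma/4)\sum_{p\in A_j}\psi(\rho(p),n_j)$ to the fourth. Points with $\rho(p)^2<\gamma/(kn_j)$ contribute at most $\gamma$ to (E4), so the sum there is at most $4\gamma^2+\gamma\le2\gamma$. ∎

### 6.2 The Cost of Sequential Updates

Fix a fallback at time $a$, with summary $S$. Then $\phi_O(S)\le1+O(\gamma)\le2$, so Section 5 applies and defines $m_j$, $v_j$ and $h$.

Move $o_j$ by $\sigma_j/2$, and apply Observation 1 to the resulting center set on both $P$ and $S$. The coreset property gives
$$|\sqrt{v_j}-\sqrt{u_j(a)}|\le\varepsilon\sqrt{u_j(a)}+6.$$
Thus settled cells have $m_j=(1\pm O(\gamma))n_j$ and $v_j\ge K/\gamma^2$. If there is only one cell, a very distant center gives the same conclusion. Unsettled cells have $v_j\le2L$, so $Ue^{-2Lh}\le h$. Since $s\le h$,
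$$M\le e^{3Lh}.\tag{6}$$

**A Potential Function:** Define a continuously differentiable function $f_R$ by $f_R(0)=f_R'(0)=0$, with second derivative $2,-2,2,0$ on the intervals $(0,R)$, $(R,3R)$, $(3R,4R)$, $(4R,\infty)$. It equals $r^2$ for $r\le R$, vanishes for $r\ge4R$, and satisfies $0\le f_R(r)\le\min(r^2,2R^2)$.

For $j\in F$, call the ball of radius $4R_j$ around $o_j$ *zone $j$*. Each zone lies inside its own cell. Put
$$g(x)=\sum_{j\in F}f_{R_j}(\|x-o_j\|),\qquad\Psi=\sum_{c\in C}(w_c+1)g(c).$$
Then $g\le\rho^2$. Also, $g(x)+\|x\|^2$ is convex, because $f_R''(r)$ and $f_R'(r)/r$ are both at least $-2$. Let $\Psi_0$ be the value of $\Psi$ just after the fallback.

**Lemma 7.** *If $\phi_{prev}\le K$, every settled $o_j$ has a seed within $R_j/3$. If also $\Psi_0\le K/2$, then processing $p_{a+1},\dots,p_b$ without a fallback incurs total charge at most $\Psi_0+O(\gamma)$.*

*Proof.* Consider the center sets that occur while the total charge is at most $K$. Let $e_j$ be the largest distance from $o_j$ to one of these sets.

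By Lemma 1, the squared maximum displacements of the centers, weighted by their initial weights, sum to at most $K$. For $x\in S_j$, the value $e_j$ is at most $\rho(x)$, plus the distance from $x$ to its seed, plus that seed's maximum displacement. Hence
$$\sum_jm_je_j^2\le(\sqrt2+2\sqrt K)^2\le5K.$$
So $\sum_{j\text{ settled}}n_je_j^2\le9K$, and each settled cell has $e_j\le R_j/3$. Each of these center sets costs at most $4K$ on $S$. Observation 1, applied to $P$, therefore gives $n_je_j^2=O(1)$ for each unsettled cell.

Consider the arrivals up to and including the first, if any, that takes the total charge above $K$. Call an arrival $p$ *central* if it lies within $R_j/3$ of some $o_j$ with $j\in F$.

An arrival in cell $j$ is charged at most $2\rho(p)^2+2e_j^2$. So noncentral arrivals have total charge $O(\gamma)$. For unsettled cells use (E1) and (E2). For settled cells outside $F$, use (E1) and the fact that they receive fewer than $\gamma n_j$ points. For cells in $F$, use (E1) and $e_j\le\rho(p)$.

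Let $p$ move a center of weight $w\ge1$ from $c$ to $c'$. Convexity gives
$$g(c')\le\frac{wg(c)+g(p)}{w+1}+\frac{w\|p-c\|^2}{(w+1)^2},$$
so $\Psi$ increases by at most $2\rho(p)^2+\|p-c\|^2$.

If $p$ is central, then $p$, $c$ and $c'$ lie within $R_j$ of $o_j$, where $g$ is quadratic. With $o_j$ as the origin, the change in $\Psi$ is exactly
$$\frac{(w+2)\|p\|^2-\|c\|^2}{w+1}-\|p-c\|^2+\frac{\|p-c\|^2}{(w+1)^2}\le2\rho(p)^2-\|p-c\|^2.$$

Sum these changes and use $\Psi\ge0$ and (E1). The total charge is at most $\Psi_0+O(\gamma)<K$. So it never exceeds $K$, and the bound covers all arrivals through time $b$. ∎

### 6.3 Good Runs Survive

Call a point *near $j$* if $j\in F$ and the point is within $\sigma_j/8$ of $o_j$. The next lemma is an approximate parallel-axis identity.

**Lemma 8.** *Let $Z$ have at most $k$ centers, including one within $R_j$ of every settled $o_j$, and let $\phi_Z(P)\le10K$. Form $Z^\circ$ by moving all centers in zone $j$ to $o_j$, for each $j\in F$. Then*
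$$\phi_Z(P)=\phi_{Z^\circ}(P)+\sum_{j\in F}n_jD(o_j,Z)^2\pm O(\gamma).$$

*Proof.* Write $z_j=D(o_j,Z)$. Observation 1 gives $\sum_jn_jz_j^2=O(1)$.

The open balls of radius $\sigma_j/2$ around the settled centers are disjoint, and each meets $Z$. Call $j\in F$ *crowded* if its ball contains at least two centers of $Z$. At most $s+U<M$ cells are crowded. By (E3) and Cauchy–Schwarz,
$$\sum_{j\text{ crowded}}\mu_j\le2\gamma,\qquad\sum_{j\in F}\mu_j\sqrt{n_j}\,z_j=O(\gamma).\tag{7}$$

Suppose $p$ is near no $j$. Its distance to each center changes by a factor $1\pm O(\gamma)$, so such points contribute $O(\gamma)$ to the difference of the costs. If such a point lies in $A_j$ with $j\in F$, its share of the displayed sum is $z_j^2\le64\gamma^2\rho(p)^2$. These shares also total $O(\gamma)$.

Now let $p$ be near $j$. Its nearest centers in $Z$ and $Z^\circ$ lie in the ball around $o_j$. We bound
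$$\big|D(p,Z)^2-D(p,Z^\circ)^2-z_j^2\big|.$$
If $j$ is not crowded, expanding the square bounds this by $2z_j\rho(p)$. If $j$ is crowded, it is $O(R_j\rho(p))$. For $\rho(p)\le R_j$, this follows from $|D(p,Z)-z_j|\le\rho(p)$ and $D(p,Z^\circ)\le\rho(p)$. For $\rho(p)>R_j$, both distances are at most $2\rho(p)$, and they differ by at most $4R_j$.

Since $R_j\sqrt{n_j}=9\sqrt K$, summing these errors and applying (7) completes the proof. ∎

**Lemma 9.** *Given the past and the summary $S$, the fallback at time $a$ is the last of its epoch with probability at least $(\delta/12)e^{-32Kh}$.*

*Proof.* Apply Lemma 5 with the present $F$ and $R_j$, and assume that (4) holds. We show that $\phi_{now}\le\alpha\phi_{prev}$ through time $b$.

Let $C$ be the seeds, and let $c(x)$ be the seed serving $x\in S$. For $j\in F$, let $c_j$ be a seed nearest to $o_j$, at distance $d_j\le R_j/3$. Put $X=\sum_Fn_jd_j^2$. By (4),
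$$X\le\sum_FT_j+\delta+O(\gamma)\le1+\delta+O(\gamma).\tag{8}$$

If $c(x)$ lies in zone $j$ and $x$ is not near $j$, then $g(c(x))\le2R_j^2=O(\gamma^2)\|x-c(x)\|^2$. Therefore
$$\sum_cw_cg(c)\le\sum_{j\in F}\sum_{x\text{ near }j}w(x)g(c(x))+O(\gamma).\tag{9}$$

*Case (a).* For $x$ near $j$, we have $\|c(x)-o_j\|\le d_j+2\rho(x)$. Hence $g(c(x))\le2d_j^2+8\min(\rho(x),R_j)^2$. Using $w_c+1\le2w_c$, (8), (9) and (E4),
$$\Psi_0\le4X+16\sum_FT_j+O(\gamma)\le4\delta+O(\gamma).$$
Since $\phi_{prev}\ge1$, Lemma 7 gives $\phi_{now}\le\phi_{prev}+4\delta+O(\gamma)\le\alpha\phi_{prev}$.

*Cases (b) and (c).* Lemma 8 with $Z=C$, together with $\mathrm{opt}_k(P)>1$, gives $\phi_{prev}\ge1+X-O(\gamma)$. With (8), this yields
$$X\le\tfrac12\phi_{prev}+\tfrac12\delta+O(\gamma).\tag{10}$$
This inequality is the source of the threshold $3/2$.

We next show that
$$\sum_cw_cg(c)\le X+O(\sqrt\gamma).\tag{11}$$
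Put $\lambda=\sqrt\gamma$, and form a center set $Z$ from $C$ as follows. For each $j\in F$, replace every seed $c$ in zone $j$ by $o_j+\lambda(c-c_j)$. Delete all other seeds at distance less than $\sigma_j/2$ from $o_j$.

Then $o_j\in Z$ for $j\in F$, and $D(o_i,Z)\le2D(o_i,C)$ for every $i$. Observation 1 gives $\phi_Z(P)\le10K$. Lemma 8 and the coreset property imply
$$\phi_{Z^\circ}(S)-\phi_Z(S)=O(\gamma).$$
Since $Z^\circ\subseteq Z$, every point contributes a nonnegative amount to this difference.

Let $x$ be near $j$, so that $D(x,Z^\circ)=\|x-o_j\|$. Suppose $c=c(x)$ lies in zone $j$. The inequality $\|x-c\|\le\|x-c_j\|$ says that
$$2\langle x-o_j,c-c_j\rangle\ge\|c-o_j\|^2-d_j^2.$$
Also $\|c-c_j\|\le2\|c-o_j\|$. So the contribution of $x$, per unit weight, is at least
$$2\lambda\langle x-o_j,c-c_j\rangle-\lambda^2\|c-c_j\|^2\ge\lambda\big((1-4\lambda)g(c)-d_j^2\big).$$
If $c(x)$ is outside zone $j$, then $g(c(x))=0$, and the final lower bound holds trivially. Summing, dividing by $\lambda$ and using (9) proves (11).

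In case (c), (10) and (11) give $\Psi_0\le2X+O(\sqrt\gamma)\le\phi_{prev}+\delta+O(\sqrt\gamma)$. By (8), also $\Psi_0\le4$. Since $\phi_{prev}\ge1-\gamma$, Lemma 7 gives
$$\phi_{now}\le2\phi_{prev}+\delta+O(\sqrt\gamma)\le\alpha\phi_{prev}.$$

In case (b), the seeds are points of $P$. A cell $j\in F$ that is not crowded for $C$ contributes $d_j^2\le d_j\sqrt{n_j}\,\mu_j$ to $\sum_cg(c)$. A crowded cell contributes at most $2R_j\sqrt{n_j}\,\mu_j$. By (7), $\sum_cg(c)=O(\gamma)$. Hence $\Psi_0\le X+O(\sqrt\gamma)$, and Lemma 7 and (10) give
$$\phi_{now}\le\tfrac32\phi_{prev}+\tfrac12\delta+O(\sqrt\gamma)\le\alpha\phi_{prev}.\qquad∎$$

### 6.4 Proof of Theorem 2

Apply Lemma 4 with $B=32K+15L$. Let $\phi_a$ be the value of $\phi_{prev}$ produced by a fallback at time $a$. By (6) and Lemma 9, conditionally on the past and the summary,
$$\mathbb E(\phi_a-C_B\ell)_+\le O_\gamma(\ell M^{-5})\cdot\Pr[\text{this fallback is the last of its epoch}].$$
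An epoch has at most one last fallback. So the expected sum of $(\phi_a-C_B\ell)_+$ over its fallbacks is $O_\gamma(\ell M^{-5})$.

A phase has at most $M$ stages for each $M$, and $\sum_MM\cdot M^2\cdot M^{-5}$ converges. By Lemma 6, the expected largest $\phi_a$ in the phase is $O_\gamma(\ell^2)$ in case (a), and $O_\gamma(\ell)$ in cases (b) and (c).

Undo the rescaling. The scales of the phases form a geometric sequence with sum $O_\gamma(\mathrm{opt}_k(P_n))$. The final value of $\phi_{prev}$ is at most the sum of the phase maxima, and Lemma 1 completes the proof. ∎

## 7 Conclusion

Reclustering only after the cost has grown favors bad runs of a randomized solver. With lossless summaries, sequential updates limit the loss to one extra logarithm for $\alpha<3/2$, and to a constant factor for $\alpha>3/2$. With arbitrary coresets of sufficient accuracy, choosing $\alpha>2$ restores the guarantee claimed for OnlineCC.

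We leave open the exact ratio at $\alpha=3/2$, the threshold for worst-case coresets within $[3/2,2]$, and the effect of Lloyd iterations at each fallback.
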